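# Inference Along the Parallel Trends Spectrum: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schindl, Fry, Gunsilius, and Wasserman (2026) impose parallel trends one $L$-moment at a time. They show that the corresponding effects are identified, and that a jackknife multiplier bootstrap gives simultaneous inference on a growing number $K_n$ of $L$-moments. Their proof of the inference theorem uses a Hoeffding decomposition to all orders, Jacobi polynomial identities, and three imported theorems on high-dimensional maxima. We give a short, self-contained proof. The linearization error of a sample $L$-moment is a Lipschitz function on the unit cube with an explicit gradient, so the Poincaré inequality controls both this error and the error of the jackknife. One Lindeberg comparison then handles both the statistic and its bootstrap version. Every conclusion is retained, and the growth condition weakens from $K_n^5\log^4(enK_n)/n\to0$ to $K_n^5\log^2(eK_n)/n\to0$. We also prove the identification theorem in a few lines.

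## 1 Introduction

A policy can change the spread or shape of an outcome distribution as well as its mean. The $L$-moments of Hosking (1990), which are the Legendre coefficients of the quantile function, separate these changes into interpretable coordinates. Schindl, Fry, Gunsilius, and Wasserman (2026), henceforth SFGW, build a difference-in-differences framework on these coordinates. It rests on two results. Their Theorem 1 identifies the effect on every coordinate for which parallel trends holds. Their Theorem 7, which carries most of the technical difficulty, gives simultaneous confidence intervals as the number of coordinates grows. We prove both at full strength.

The ingredients of the inference problem have a long history. Stigler (1969) linearizes combinations of order statistics by projection, while Parr and Schucany (1982) study their jackknife for a fixed smooth weight function. Boucheron and Thomas (2012) apply the inequality of Efron and Stein (1981) to individual order statistics. In high dimensions, Chernozhukov et al. (2013) justify the multiplier bootstrap with estimated influence functions, and Chen and Kato (2020) develop a jackknife version for $U$-processes of fixed order. However, the $k$th sample $L$-moment is a $U$-statistic of order $k$, and here $k$ diverges. SFGW therefore compute the variance of each Hoeffding component, bound it through Jacobi polynomials, and sum the resulting series. They then invoke a central limit theorem from Chernozhukov et al. (2017) and comparison and anti-concentration theorems from Chernozhukov et al. (2015). We know of no other proof.

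Our main idea is to differentiate the estimator. Its derivative in one observation is proportional to the weight that observation receives, and the second moment of this weight follows from comparing two leading coefficients. Together with the Poincaré inequality, this replaces the entire Hoeffding analysis. In addition, Bessel's inequality bounds the whole vector of influence functions in Euclidean norm, so the classical argument of Lindeberg (1922) suffices for the Gaussian approximation. We keep the overall plan of SFGW and a condensed form of their bound for the plug-in estimator. We assume none of their results and no high-dimensional limit theorem.

In Section 2 we state the identification theorem. In Section 3 we turn to inference: Section 3.1 defines the estimators, Section 3.2 linearizes them, Section 3.3 gives two Gaussian bounds, and Section 3.4 states the inference theorem. In Section 4 we compare the two proofs. Appendix A contains all proofs.

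## 2 The Parallel Trends Spectrum

Consider groups $G\in\{0,1\}$, each of positive probability, and periods $t\in\{0,1\}$. The potential outcomes $Y_t(d)$, $d\in\{0,1\}$, are integrable. We assume consistency, $Y_t=Y_t(G)$, and no anticipation, $Y_0(1)=Y_0(0)$ almost surely. Write $Q^d_{gt}$ and $Q_{gt}$ for the quantile functions of $Y_t(d)$ and $Y_t$ given $G=g$. The quantile treatment effect and the trend defect are
$$
\tau_{\mathrm{QTT}}=Q^1_{11}-Q^0_{11},\qquad \mathcal D^0=(Q^0_{11}-Q^0_{10})-(Q^0_{01}-Q^0_{00}).
$$
Let $\phi_k(u)=\sqrt{2k-1}\,P_{k-1}(2u-1)$, where $P_j$ is the Legendre polynomial of degree $j$. These functions are orthonormal on $[0,1]$. Put $\lambda_k^*(f)=\int_0^1f\phi_k$ and $\theta_k=\lambda_k^*(\tau_{\mathrm{QTT}})$. For $\mathcal K\subseteq\mathbb N$, the restriction $\mathcal L(\mathcal K)$ says that $\lambda_k^*(\mathcal D^0)=0$ for all $k\in\mathcal K$. These restrictions are nested by definition.

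**Theorem 1 (Identification; Theorem 1 and Lemma 1 of SFGW).**

1. *Under $\mathcal L(\mathcal K)$, each $k\in\mathcal K$ satisfies*
$$\theta_k=\lambda_k^*(Q_{11})-\lambda_k^*(Q_{10})-\lambda_k^*(Q_{01})+\lambda_k^*(Q_{00}).$$
2. *We have $\theta_1=\mathbb E[Y_1(1)-Y_1(0)\mid G=1]$, and $\mathcal L(\{1\})$ is parallel trends in means.*
3. *$\mathcal L(\mathbb N)$ holds if and only if $\mathcal D^0=0$ almost everywhere. The sequence $(\theta_k)_{k\ge1}$ determines $\tau_{\mathrm{QTT}}$ as an element of $L^1(0,1)$.*

Only the third statement goes beyond linearity. SFGW obtain it from the Stone–Weierstrass and Riesz–Markov theorems. We use the classical binomial inversion for moments (Feller, 1971, Chapter VII), which recovers $\int_0^t\tau_{\mathrm{QTT}}$ from the coefficients explicitly.

## 3 Estimation and Inference

### 3.1 The Estimators

Let $Y_1,\dots,Y_n$ be independent draws from $F$, whose quantile function $Q$ is $L$-Lipschitz. We may take $Y_i=Q(U_i)$ with $U_i$ independent and uniform on $[0,1]$. Write $q=Q'$, so that $0\le q\le L$ almost everywhere, and write $\lambda_k^*=\lambda_k^*(Q)$.

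Expand $\phi_k(u)=\sum_{j<k}c_{kj}u^j$, and let $Q_n$ be the empirical quantile function. The plug-in estimator and the unbiased estimator of Hosking (1990) are
$$
\widetilde\lambda_k=\int_0^1Q_n\phi_k,\qquad
\widehat\lambda_k=\frac1n\sum_{r=1}^na_{k,n}(r-1)\,Y_{(r)},\qquad\text{where }\ 
a_{k,n}(x)=\sum_{j<k}c_{kj}\frac{\binom xj}{\binom{n-1}j}.
$$
The influence function and its jackknife estimate are
$$
\ell_k(y)=\int_{\mathbb R}\phi_k(F(z))\{F(z)-\mathbb I(y\le z)\}\,dz,\qquad
\widehat\ell_{i,k}=(n-1)\big(\widehat\lambda_k-\widehat\lambda_k^{(-i)}\big),
$$
where $(-i)$ indicates that observation $i$ is deleted. Set $\sigma_k^2=\mathbb E[\ell_k(Y_1)^2]$ and $\widehat\sigma_k^2=n^{-1}\sum_i\widehat\ell_{i,k}^{\,2}$.

### 3.2 Linearization by Differentiation

Fix $k<n$ and let $N_i=\#\{j:U_j<U_i\}$. Observation $i$ receives the weight $W_i=a_{k,n}(N_i)$, so that $\widehat\lambda_k=n^{-1}\sum_iW_iY_i$. For $i<n$, let $W_i'$ be its weight after observation $n$ is deleted.

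**Lemma 1 (Weight Identities).** *Let $\rho_n=\prod_{j=1}^{k-1}\frac{n+j}{n-j}$. Then $\mathbb E[W_1\mid U_1]=\phi_k(U_1)$, and*
$$
\mathbb E\big[(W_1-\phi_k(U_1))^2\big]=\rho_n-1,\qquad \mathbb E\big[(W_1-W_1')^2\big]=\rho_{n-1}-\rho_n.
$$

The constant $\rho_n$ is classical. The weights are discrete Legendre polynomials (Neuman and Schonbach, 1974), and $1/\rho_n$ is an eigenvalue of the Bernstein–Durrmeyer operator (Derriennic, 1981). We derive the identities directly.

Their relevance comes from the formula
$$
\frac{\partial}{\partial U_i}\Big\{n(\widehat\lambda_k-\lambda_k^*)-\sum_{j=1}^n\ell_k(Y_j)\Big\}=q(U_i)\{W_i-\phi_k(U_i)\}.\tag{1}
$$
Thus Lemma 1 bounds the gradient of the linearization error, and also the change in that gradient when an observation is deleted. The Poincaré inequality converts these into the first two bounds below.

**Lemma 2 (Linearization and Jackknife Bounds).** *We have $\mathbb E[\ell_k(Y_1)]=0$ and $\sum_{k\ge1}\ell_k(Y_1)^2\le L^2$. Let $\bar\ell_k=n^{-1}\sum_i\ell_k(Y_i)$. Let $J_n$ be the empirical distribution function of the $U_i$, and put $\Delta_n=\sup_{u\in[0,1]}|J_n(u)-u|$. If $n\ge\max(4,k^2)$, then, with $C$ depending only on $L$,*
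$$
\mathbb E\big[(\widehat\lambda_k-\lambda_k^*-\bar\ell_k)^2\big]\le Ck^2/n^2,\tag{2}
$$
$$
\mathbb E\big[(\widehat\ell_{i,k}-\ell_k(Y_i))^2\big]\le Ck^2/n,\tag{3}
$$
$$
|\widetilde\lambda_k-\lambda_k^*-\bar\ell_k|\le Ck^{3/2}\Delta_n^2.\tag{4}
$$

### 3.3 Gaussian Approximation

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. Let $Z\sim\mathcal N(0,\Gamma)$ and $\zeta\sim\mathcal N(0,I_K)$ be vectors in $\mathbb R^K$, independent of each other and of all other variables. The matrix $\Gamma$ may be singular.

**Lemma 3 (Smoothed Comparison).** *Let $V_1,\dots,V_n\in\mathbb R^K$ be i.i.d. and centered with covariance $\Omega$, and let $S=n^{-1/2}\sum_iV_i$. There is a universal $C$ such that, for all $\varepsilon>0$ and Borel sets $B$,*
$$
\big|\mathbb P(S+\varepsilon\zeta\in B)-\mathbb P(Z+\varepsilon\zeta\in B)\big|
\le C\left\{\frac{\sqrt K\,\|\Omega-\Gamma\|_{\mathrm F}}{\varepsilon^2}+\frac{\mathbb E|V_1|^3+\mathbb E|Z|^3}{\varepsilon^3\sqrt n}\right\}.
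$$

**Lemma 4 (The Gaussian Maximum).** *Suppose $\Gamma$ has unit diagonal, and let $b=\sqrt{\log(eK)}$. Then $\|Z\|_\infty$ has a density bounded by $9b$, and $\|Z\|_\infty=O_p(b)$ uniformly in $K$ and $\Gamma$.*

Lemma 3 is Lindeberg's replacement argument with Gaussian smoothing; see Lopes (2022) for a much finer use of this combination. Lemma 4 is a crude form of the anti-concentration bound of Chernozhukov et al. (2015), and its proof uses their monotonicity observation. At this level of precision, each lemma has a short direct proof.

### 3.4 Simultaneous Inference

Let $\lambda_k^\circ$ stand for either estimator, and let $\xi_1,\dots,\xi_n$ be i.i.d. standard normal variables, independent of the data $\mathcal D_n$. Define
$$
T_n^\circ=\max_{k\le K_n}\frac{\sqrt n\,|\lambda_k^\circ-\lambda_k^*|}{\widehat\sigma_k},\qquad
T_n^{(\mathrm b)}=\max_{k\le K_n}\frac{|\sum_i\xi_i\widehat\ell_{i,k}|}{\sqrt n\,\widehat\sigma_k}.
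$$
Both are set to zero if some $\widehat\sigma_k$ vanishes, an event whose probability tends to zero under the conditions below. For fixed $\alpha\in(0,1)$, let $c_n$ be the $(1-\alpha)$ quantile of $T_n^{(\mathrm b)}$ given $\mathcal D_n$.

**Theorem 2 (Simultaneous Inference).** *Let $Q$ be Lipschitz, and let $K_n<n$ be deterministic with $K_n^5\log^2(eK_n)/n\to0$. Suppose $\sigma_k\ge c_\sigma/k$ for all $k\le K_n$ and some fixed $c_\sigma>0$. Then, for either estimator:*

1. $\sup_{t\in\mathbb R}\big|\mathbb P(T_n^\circ\le t)-\mathbb P(T_n^{(\mathrm b)}\le t\mid\mathcal D_n)\big|\overset{P}{\longrightarrow}0$.
2. $\mathbb P\big(|\lambda_k^\circ-\lambda_k^*|\le c_n\widehat\sigma_k/\sqrt n\ \text{ for all }k\le K_n\big)\to1-\alpha$.
3. *With probability at least $1-\alpha-o(1)$, simultaneously for all $u\in[0,1]$,*
$$
\Big|\sum_{k\le K_n}\lambda_k^\circ\phi_k(u)-\sum_{k\le K_n}\lambda_k^*\phi_k(u)\Big|\le\frac{c_n}{\sqrt n}\sum_{k\le K_n}\widehat\sigma_k|\phi_k(u)|.
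$$

*Statements 2 and 3 also hold when $c_n$ is the empirical $(1-\alpha)$ quantile of $B_n\to\infty$ independent multiplier draws.*

Theorem 2 contains Theorem 7 of SFGW, which reaches the same conclusions assuming $K_n\to\infty$ and $K_n^5\log^4(enK_n)/n\to0$. As in their statement, $F$ may have atoms and the correlations between coordinates are unrestricted.

## 4 Discussion and Conclusion

The table shows where the two proofs of the inference theorem differ.

| Step | SFGW | This paper |
|---|---|---|
| Error of the unbiased estimator | All Hoeffding components, Jacobi derivative identities, and a factorial series | Poincaré inequality and Lemma 1 |
| Error of the jackknife | The same series at sample sizes $n$ and $n-1$ | Poincaré inequality and Lemma 1 |
| Law of the statistic | Imported central limit theorem for hyperrectangles | Lemma 3 |
| Law of the bootstrap | Analysis of the estimated correlation matrix and an imported comparison theorem | Lemma 3, in the same step |
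| Anti-concentration | Imported theorem | Lemma 4 |

The weaker growth condition comes from attaching the same multipliers to the estimated and the true influence values. The jackknife error then enters the bootstrap statistic as a small additive term. The exponent five is unchanged, and we make no claim that it is optimal. One power of $K_n$ in our bounds for the unbiased estimator comes from replacing a maximum by a sum, so higher-moment versions of Lemma 1 would be a natural starting point for lowering it.

## References

Boucheron, S. and Thomas, M. (2012). Concentration inequalities for order statistics. *Electronic Communications in Probability*, 17(51), 1–12.

Chen, X. and Kato, K. (2020). Jackknife multiplier bootstrap: finite sample approximations to the $U$-process supremum with applications. *Probability Theory and Related Fields*, 176. arXiv:1708.02705.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, 41, 2786–2819.

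Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 162, 47–70.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Annals of Probability*, 45, 2309–2352.

Derriennic, M. M. (1981). Sur l'approximation de fonctions intégrables sur $[0,1]$ par des polynômes de Bernstein modifiés. *Journal of Approximation Theory*, 31, 325–343.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics*, 9, 586–596.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Hosking, J. R. M. (1990). $L$-moments: analysis and estimation of distributions using linear combinations of order statistics. *Journal of the Royal Statistical Society, Series B*, 52, 105–124.

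Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15, 211–225.

Lopes, M. E. (2022). Central limit theorem and bootstrap approximation in high dimensions: near $1/\sqrt n$ rates via implicit smoothing. *Annals of Statistics*, 50. arXiv:2009.06004.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1269–1283.

Neuman, C. P. and Schonbach, D. I. (1974). Discrete (Legendre) orthogonal polynomials: a survey. *International Journal for Numerical Methods in Engineering*, 8, 743–770.

Parr, W. C. and Schucany, W. R. (1982). Jackknifing $L$-statistics with smooth weight functions. *Journal of the American Statistical Association*, 77, 629–638.

Schindl, K., Fry, J., Gunsilius, F., and Wasserman, L. (2026). Parallel trends as a spectrum. arXiv:2610.31978.

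Stigler, S. M. (1969). Linear functions of order statistics. *Annals of Mathematical Statistics*, 40, 770–788.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

---

## SUPPLEMENTARY MATERIAL

**Appendix A** proves the results in the order in which they were stated: Theorem 1 (A.1), Lemmas 1–4 (A.2–A.5), and Theorem 2 (A.6).

## A Proofs

Besides basic analysis and probability, we use three textbook facts.

- **Poincaré inequality.** If $f$ is Lipschitz on $[0,1]^n$ and $U$ is uniform there, then $\mathbb V(f(U))\le\sum_i\mathbb E[\partial_if(U)^2]$. This follows from Efron and Stein (1981), because $|f(u)-f(u')|^2\le\int_0^1(\partial_if)^2\,du_i$ when $u$ and $u'$ differ only in coordinate $i$.
- **Dvoretzky–Kiefer–Wolfowitz (DKW) inequality.** The empirical distribution function of $m$ i.i.d. draws is uniformly within $x$ of the true one with probability at least $1-2e^{-2mx^2}$ (Massart, 1990).
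- **Legendre bound.** $|\phi_k|\le\sqrt{2k-1}$ on $[0,1]$ (Szegő, 1975).

The constant $C$ may change between lines and depends at most on $L$ and $c_\sigma$.

### A.1 Proof of Theorem 1

**Proof:** Consistency and no anticipation give
$$
Q_{11}-Q_{10}-Q_{01}+Q_{00}=\tau_{\mathrm{QTT}}+\mathcal D^0.
$$
Applying $\lambda_k^*$ proves statement 1. Statement 2 holds because $\phi_1=1$ and a quantile function integrates to the mean.

For statement 3, fix $t\in(0,1)$ and let $p_m(u)=\mathbb P(\mathrm{Bin}(m,u)\le mt)$. This is a polynomial of degree at most $m$ that maps $[0,1]$ into $[0,1]$. By Chebyshev's inequality, $p_m(u)\to\mathbb I(u<t)$ for $u\ne t$. For $f\in L^1(0,1)$, dominated convergence gives
$$
\int_0^tf=\lim_{m\to\infty}\int_0^1fp_m=\lim_{m\to\infty}\sum_{k=1}^{m+1}\lambda_k^*(p_m)\,\lambda_k^*(f).
$$
The coefficients of $f$ therefore determine its indefinite integral, and hence $f$ almost everywhere. Apply this to $\mathcal D^0$ and to $\tau_{\mathrm{QTT}}$. ∎

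### A.2 Proof of Lemma 1

**Proof:** The ratio $\binom{N_1}j/\binom{n-1}j$ is the fraction of $j$-subsets of $\{U_2,\dots,U_n\}$ that lie entirely below $U_1$. Its conditional mean given $U_1$ is $U_1^j$, so $\mathbb E[W_1\mid U_1]=\phi_k(U_1)$.

In the other direction, $U_1$ given $N_1=x$ has the $\mathrm{Beta}(x+1,n-x)$ distribution, so
$$
\mathbb E[U_1^j\mid N_1=x]=\frac{(x+1)\cdots(x+j)}{(n+1)\cdots(n+j)}.
$$
The right side has degree exactly $j$ in $x$. Hence $W_1=a_{k,n}(N_1)=\mathbb E[p(U_1)\mid N_1]$ for a polynomial $p$ of degree $k-1$.

The leading coefficient of $a_{k,n}$ is $c_{k,k-1}/\prod_{j=1}^{k-1}(n-j)$, so the leading coefficient of $p$ is $\rho_nc_{k,k-1}$. Thus $p-\rho_n\phi_k$ has lower degree than $\phi_k$ and is orthogonal to it. Conditioning first on $N_1$ and then on $U_1$,
$$
\mathbb E[W_1^2]=\mathbb E[W_1\,p(U_1)]=\mathbb E[\phi_k(U_1)\,p(U_1)]=\rho_n.
$$
Since $\mathbb E[W_1\phi_k(U_1)]=\mathbb E[\phi_k(U_1)^2]=1$, the first identity follows.

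So far we have used only $k\le n$, so also $\mathbb E[(W_1')^2]=\rho_{n-1}$. By the subset description, $W_1$ is the average of the $n-1$ weights that observation 1 receives when one of the other observations is deleted. By symmetry, $\mathbb E[W_1W_1']=\mathbb E[W_1^2]=\rho_n$, which gives the second identity. ∎

### A.3 Proof of Lemma 2

**Proof:** The integrand defining $\ell_k(Q(u))$ vanishes outside $[Q(0),Q(1)]$, so we may substitute $z=Q(t)$. Wherever $q(t)>0$, we have $F(Q(t))=t$, and $Q(u)\le Q(t)$ exactly when $u\le t$. Therefore
$$
\ell_k(Q(u))=\int_0^1\phi_k(t)\,q(t)\{t-\mathbb I(u\le t)\}\,dt.\tag{5}
$$
As a function of $u$, this has mean zero and is Lipschitz with derivative $\phi_k(u)q(u)$ almost everywhere. Bessel's inequality gives $\sum_k\ell_k(Q(u))^2\le L^2$.

Next, the product $\rho_n/\rho_{n-1}$ telescopes, and $k\le\sqrt n\le n/2$. Hence
$$
\frac{\rho_n}{\rho_{n-1}}=\frac{(n+k-1)(n-k)}{n(n-1)}=1-\frac{k(k-1)}{n(n-1)},\qquad
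\log\rho_{n-1}\le\sum_{j=1}^{k-1}\frac{2j}{n-1-j}\le\frac{2k^2}n\le2.
$$
It follows that $\rho_n-1\le Ck^2/n$ and $\rho_{n-1}-\rho_n\le Ck^2/n^2$.

**Unbiased Estimator:** Regard $A=n(\widehat\lambda_k-\lambda_k^*-\bar\ell_k)$ as a function of $(U_1,\dots,U_n)$. It is Lipschitz, because order statistics are Lipschitz functions of the sample. It has mean zero, because $\mathbb E[W_1Y_1]=\mathbb E[\phi_k(U_1)Q(U_1)]=\lambda_k^*$. Away from ties among the $U_i$ the weights are locally constant, so (1) holds almost everywhere. The Poincaré inequality and Lemma 1 give
$$
\mathbb E[A^2]\le L^2n(\rho_n-1)\le Ck^2,
$$
which is (2).

**Jackknife:** By symmetry it suffices to delete observation $n$. Let $A'$ be the analogue of $A$ for $U_1,\dots,U_{n-1}$. Then $A-A'$ has mean zero. By (1), its $i$th partial derivative is $q(U_i)(W_i-W_i')$ for $i<n$, and $q(U_n)\{W_n-\phi_k(U_n)\}$ for $i=n$. The Poincaré inequality and Lemma 1 now give
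$$
\mathbb E[(A-A')^2]\le L^2\{(n-1)(\rho_{n-1}-\rho_n)+\rho_n-1\}\le Ck^2/n.
$$
From the definitions,
$$
\widehat\ell_{n,k}-\ell_k(Y_n)=(A-A')-(\widehat\lambda_k-\lambda_k^*).
$$
By (2) and $\mathbb E[\bar\ell_k^{\,2}]\le L^2/n$, the last term has second moment at most $C/n$. This proves (3).

**Plug-In Estimator:** This step condenses the argument of SFGW. We have
$$
Q_n(t)-Q(t)=\int_0^1q(u)\{\mathbb I(J_n(u)<t)-\mathbb I(u<t)\}\,du.
$$
Integrating against $\phi_k$ and subtracting the sample average of (5) gives
$$
\widetilde\lambda_k-\lambda_k^*-\bar\ell_k=\int_0^1q(u)\int_{J_n(u)}^u\{\phi_k(t)-\phi_k(u)\}\,dt\,du.
$$
Bound $|\phi_k(t)-\phi_k(u)|$ by the integral of $|\phi_k'(s)|$ over $s$ between $t$ and $u$. For fixed $s$, the pairs $(t,u)$ that straddle $s$ and satisfy $|t-u|\le\Delta_n$ have area at most $\Delta_n^2$. The display is therefore at most $L\Delta_n^2\int_0^1|\phi_k'|$ in absolute value. Finally, $\phi_k$ has at most $k$ monotone pieces, so $\int_0^1|\phi_k'|\le2k\sqrt{2k-1}$. This proves (4). ∎

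### A.4 Proof of Lemma 3

**Proof:** Let $\varphi$ be the standard normal density, and consider the smooth function $g(x)=\mathbb P(x+\varepsilon\zeta\in B)$. Along any line, $g$ is the convolution of a $[0,1]$-valued function with the $\mathcal N(0,\varepsilon^2)$ density. Its $r$th derivative in any unit direction is therefore bounded by $\varepsilon^{-r}\int|\varphi^{(r)}|$. In particular, $\|\nabla^2g\|_{\mathrm F}\le C\sqrt K/\varepsilon^2$.

Since $V_1$ and $Z$ are centered, Taylor's formula gives, for every $x$,
$$
\Big|\mathbb E\,g\Big(x+\frac{V_1}{\sqrt n}\Big)-\mathbb E\,g\Big(x+\frac Z{\sqrt n}\Big)\Big|
\le\frac{\|\nabla^2g(x)\|_{\mathrm F}\,\|\Omega-\Gamma\|_{\mathrm F}}{2n}+C\,\frac{\mathbb E|V_1|^3+\mathbb E|Z|^3}{\varepsilon^3n^{3/2}}.
$$
Replace $V_1,\dots,V_n$ one at a time by independent copies of $Z$, applying this bound conditionally on the other summands. The final normalized sum has the law of $Z$, and adding the $n$ errors proves the claim. ∎

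### A.5 Proof of Lemma 4

**Proof:** In law, $\|Z\|_\infty=\max_{v\in\mathcal V}\langle v,\zeta\rangle$ for a set $\mathcal V$ of at most $2K$ distinct unit vectors. The maximizer is almost surely unique. Let $\zeta_v$ be the projection of $\zeta$ onto $v^\perp$, which is independent of $\langle v,\zeta\rangle$. Splitting according to the maximizer $v$ and conditioning on $\langle v,\zeta\rangle=t$, we find that the maximum has density $h=\varphi m$, where
$$
m(t)=\sum_{v\in\mathcal V}\mathbb P\big(\langle w,\zeta_v\rangle\le t(1-\langle v,w\rangle)\text{ for all }w\in\mathcal V\big).
$$
The function $m$ is nondecreasing and at most $2K$. Hence, for $t\ge0$,
$$
1\ge\int_0^{1/(1+t)}h(t+x)\,dx\ge h(t)\int_0^{1/(1+t)}e^{-tx-x^2/2}\,dx\ge\frac{h(t)}{e(1+t)}.
$$
This gives $h\le9b$ on $[0,2b]$, while $h(t)\le2K\varphi(t)\le1$ for $t\ge2b$. Finally, a union bound gives $\mathbb P(\|Z\|_\infty>xb)\le2Ke^{-x^2b^2/2}\le2e^{1-x^2/2}$ for $x\ge2$. ∎

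### A.6 Proof of Theorem 2

**Proof:** Write $K=K_n$, $b=\sqrt{\log(eK)}$, and $\delta=\sqrt{K^5/n}$. The growth condition says that $\delta b^2\to0$. In particular, for large $n$ we have $K\le n^{1/5}$, and Lemma 2 applies to every $k\le K$. We put the two statistics into a common form, approximate the law of that form, and then deduce coverage.

**A Common Form:** Define $X_i=(\ell_k(Y_i)/\sigma_k)_{k\le K}$ and $\widehat X_i=(\widehat\ell_{i,k}/\sigma_k)_{k\le K}$. Let $\Gamma=\mathbb E[X_1X_1^\top]$, which has unit diagonal, and let $\bar\Gamma=n^{-1}\sum_iX_iX_i^\top$. We have $\mathbb E|X_1|^2=K$. Since $\sigma_k\ge c_\sigma/K$, Lemma 2 gives $|X_1|\le CK$ and
$$
\mathbb E|X_1|^3\le CK^2,\qquad
\mathbb E\|\bar\Gamma-\Gamma\|_{\mathrm F}^2\le\frac{\mathbb E|X_1|^4}n\le\frac{CK^3}n,\qquad
\mathbb E|\widehat X_i-X_i|^2\le C\delta^2.\tag{6}
$$
Let $s_k=\widehat\sigma_k/\sigma_k=(n^{-1}\sum_i\widehat X_{ik}^2)^{1/2}$. By the triangle inequality in $\mathbb R^n$ and the bound $|\sqrt x-1|\le|x-1|$,
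$$
\max_{k\le K}|s_k-1|\le\|\bar\Gamma-\Gamma\|_{\mathrm F}+\Big(\frac1n\sum_i|\widehat X_i-X_i|^2\Big)^{1/2}=O_p(\delta).
$$
In particular, all $\widehat\sigma_k$ are positive with probability tending to one. On that event, each of our two statistics has the form $T=\max_k|S_k+r_k|/s_k$ with $\|r\|_\infty=O_p(\delta)$:

- **(a)** For $T=T_n^\circ$, take $S=n^{-1/2}\sum_iX_i$ and $r_k=\sqrt n(\lambda_k^\circ-\lambda_k^*-\bar\ell_k)/\sigma_k$. For the unbiased estimator, (2) gives $\mathbb E|r|^2\le C\delta^2$. For the plug-in estimator, (4) and the DKW inequality give $\|r\|_\infty\le C\delta\,n\Delta_n^2=O_p(\delta)$.
- **(b)** For $T=T_n^{(\mathrm b)}$, take $S=n^{-1/2}\sum_i\xi_iX_i$ and $r=n^{-1/2}\sum_i\xi_i(\widehat X_i-X_i)$. Averaging over the multipliers first, (6) gives $\mathbb E|r|^2\le C\delta^2$.

In both cases, therefore,
$$
\big|T-\|S\|_\infty\big|\le O_p(\delta)\,(1+\|S\|_\infty).\tag{7}
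$$

**Gaussian Approximation:** Let $\mathcal F$ be the trivial $\sigma$-field in case (a), and the $\sigma$-field of the data in case (b). Put $H(t)=\mathbb P(\|Z\|_\infty\le t)$ with $Z\sim\mathcal N(0,\Gamma)$. For a random variable $M$, define
$$
d(M)=\sup_t|\mathbb P(M\le t\mid\mathcal F)-H(t)|.
$$
By Lemma 4, for every $\eta>0$,
$$
d(M')\le d(M)+\mathbb P(|M'-M|>\eta/b\mid\mathcal F)+9\eta.
$$
Applying Markov's inequality to the conditional probability, we obtain
$$
d(M)=o_p(1)\ \text{ and }\ M'-M=o_p(1/b)\quad\Longrightarrow\quad d(M')=o_p(1).\tag{8}
$$

Take $\varepsilon=n^{-1/40}$ and apply Lemma 3 conditionally on $\mathcal F$. In case (a), use $V_i=X_i$. In case (b), $S$ is conditionally $\mathcal N(0,\bar\Gamma)$, so use $V_i\sim\mathcal N(0,\bar\Gamma)$. A centered Gaussian vector $V$ with covariance $\Omega$ satisfies $\mathbb E|V|^4\le3(\operatorname{tr}\Omega)^2$, and here $\mathbb E[\operatorname{tr}\bar\Gamma]=\operatorname{tr}\Gamma=K$. The Gaussian third moments are thus $O_p(K^{3/2})$. By (6), in both cases,
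$$
\big|d(\|S+\varepsilon\zeta\|_\infty)-d(\|Z+\varepsilon\zeta\|_\infty)\big|=O_p\Big(\frac{K^2}{\varepsilon^3\sqrt n}\Big)=O_p(n^{-1/40}).\tag{9}
$$

By Lemma 4 and $b^2\le\log(en)$, we have $\varepsilon\|\zeta\|_\infty=O_p(\varepsilon b)=o_p(1/b)$. Start from $d(\|Z\|_\infty)=0$ and apply (8), then (9), then (8) again. This yields $d(\|S\|_\infty)=o_p(1)$.

Since $d\le1$, the expectation of $d(\|S\|_\infty)$ also tends to zero, so Lemma 4 gives $\|S\|_\infty=O_p(b)$. The right side of (7) is therefore $O_p(\delta b)=o_p(1/b)$. One more use of (8) gives $d(T)=o_p(1)$. The function $H$ is the same in both cases, so statement 1 follows.

**Coverage:** Let $\widehat H$ be either the conditional distribution function of $T_n^{(\mathrm b)}$ or its empirical version from $B_n\to\infty$ draws, and let $c_n$ be its $(1-\alpha)$ quantile. By case (b), together with the DKW inequality for the empirical version, $\|\widehat H-H\|_\infty=o_p(1)$. Because $H$ is continuous and $\widehat H(c_n-)\le1-\alpha\le\widehat H(c_n)$,
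$$
|H(c_n)-(1-\alpha)|\le\|\widehat H-H\|_\infty=o_p(1).
$$
By case (a) and the continuity of $H$, the variable $H(T_n^\circ)$ converges in law to the uniform distribution on $[0,1]$. Moreover,
$$
\{H(T_n^\circ)<H(c_n)\}\subseteq\{T_n^\circ\le c_n\}\subseteq\{H(T_n^\circ)\le H(c_n)\}.
$$
By Slutsky's theorem, the probabilities of both outer events tend to $1-\alpha$. This proves statement 2. On the event in statement 2, the triangle inequality gives statement 3. ∎
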